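# Effective Dimension Characterizes Generalization in On-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation with small approximation error and small effective dimension lets least squares learn a value function from few samples (Le Lan et al., 2022). This sufficient condition concerns one estimator, and leaves open whether other methods can generalize where no such representation exists. We prove that with on-policy data they cannot. Fix any finite Markov chain, and suppose that some algorithm evaluates every bounded reward function to accuracy $\varepsilon$ from $n$ on-policy samples. The algorithm may know the dynamics, bootstrap and adapt its features to the data. Then one fixed linear representation has approximation error $O(\varepsilon)$ for all rewards and effective dimension $\tilde O(n)$. The hidden factor is polylogarithmic in the horizon and in $1/\varepsilon$, and independent of the number of states. As a consequence, we determine the minimax sample complexity of on-policy value regression for every chain and noise level, up to logarithmic factors and a constant in the accuracy. It is attained by least squares on a representation computed by a semidefinite program. Off-policy, the result holds with a linear dependence on a mismatch coefficient, and this dependence is necessary.

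## 1 INTRODUCTION

A reinforcement learning agent sees a small fraction of its state space and must predict values on the rest. The classical approach fixes a state representation, such as the leading singular vectors of the successor representation (Dayan, 1993; Mahadevan and Maggioni, 2007), and fits a linear function of it. Le Lan et al. (2022) bounded the error of this procedure by the approximation error of the representation and its *effective dimension*, which measures how sharply its functions can concentrate on one state. They found that the effective dimension of spectral features varies widely between environments, and suggested looking for methods that work across transition structures. They also observed that effective dimension tracks the performance of deep temporal-difference agents, to which their bound does not apply.

These findings raise the question of whether effective dimension limits only least squares, or generalization itself. For general regression problems it limits only least squares. If the target is a multiple of the vector $\mathbf 1+\sqrt S\,e_1\in\mathbb R^S$, one noiseless uniform sample identifies it, although every accurate representation has effective dimension of order $S$.

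Our first contribution is to show that value functions behave differently under on-policy sampling (Section 3). Whenever any algorithm succeeds for all bounded rewards with $n$ samples, some representation of comparable accuracy has effective dimension $\tilde O(n)$. We assume nothing about reversibility, mixing or the spectrum. For regression on noisy values, the upper bound optimized over representations therefore matches the minimax sample complexity of each individual chain, up to logarithmic factors and a constant in the accuracy.

In Section 4 we compute a representation that attains this optimum for any transition structure. We also show that the successor representation is already optimal on transitive chains such as the torus, while on other symmetric chains its effective dimension is too large by a factor of order $S$.

## 2 BACKGROUND

Fix a policy in a Markov decision process with state space $\mathcal S=\{1,\dots,S\}$. Let $P$ be its transition matrix, $\gamma\in[0,1)$ the discount factor and $H=1/(1-\gamma)$ the horizon. Put $L=I-\gamma P$. The successor representation is $\Psi=L^{-1}$, and the expected reward vector $r$ has value function $V=\Psi r$. We normalize rewards to $[-1,1]$, so the possible value functions form the set
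$$\mathcal V=\{\Psi r:\|r\|_\infty\le1\}.$$

States are sampled from a distribution $\nu$ of full support. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and take adjoints and projections in this space. The Euclidean norm is $|\cdot|$.

**Definition 1 (Mismatch).** The mismatch $\kappa$ of $\nu$ is the least number for which some measure $\mu$ satisfies
$$\nu\le\mu\le\kappa\nu,\qquad \gamma\,\mu P\le\mu. \tag{1}$$
We call $\nu$ *on-policy* if $\kappa=1$.

Stationary distributions are on-policy, as are the discounted occupancy measures $(1-\gamma)\nu_0\Psi$ for any initial distribution $\nu_0$. The uniform distribution has $\kappa=1$ for the random walk on a torus and $\kappa\le2$ on a square grid.

### 2.1 Learning from Samples

For the lower bound we give the learner a lot of information. The states $s_1,\dots,s_n$ may be dependent. We require only that their joint law does not depend on the reward, and that
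$$\frac1n\sum_{i=1}^n\mathbb P(s_i=s)=\nu(s)\quad\text{for all }s.$$
This includes a single stationary trajectory. For each $i$ the learner observes $s_i$, the exact value $V(s_i)$, and a conditionally independent random reward $x_i\in[-1,1]$ with mean $r(s_i)$. It may also see actions and next states, know $(P,\gamma,\nu)$, and randomize.

The learner is *$\varepsilon$-accurate* if its output satisfies $\|\hat V-V\|\le\varepsilon$ with probability at least $3/4$, for every $V\in\mathcal V$ and all reward distributions with the corresponding means. Temporal-difference and model-based methods, with any function approximator, are learners in this sense.

We also consider *value regression*, the model underlying batch Monte Carlo evaluation. Here the data are only i.i.d. pairs $(s_i,y_i)$ with
$$s_i\sim\nu,\qquad y_i=V(s_i)+\eta_i,\qquad \mathbb E[\eta_i\mid s_i]=0,\qquad \mathbb E[\eta_i^2\mid s_i]\le\sigma^2 .$$
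Monte Carlo returns satisfy this with $\sigma\le H$. Let $n^*(\varepsilon,\sigma)$ be the least $n\ge1$ for which some estimator has error at most $\varepsilon$ with probability at least $3/4$, for all $V\in\mathcal V$ and all such noise.

### 2.2 Effective Dimension

A representation is a matrix $\Phi\in\mathbb R^{S\times k}$ of rank $k$. We write $P_\Phi$ for the orthogonal projector onto its column space and $P_\Phi^\perp=I-P_\Phi$, and use the same notation for subspaces.

**Definition 2.** The approximation error and effective dimension of $\Phi$ are
$$\operatorname{err}(\Phi)=\max_{V\in\mathcal V}\|P_\Phi^\perp V\|,\qquad d_{\rm eff}(\Phi)=\max_{0\ne f\in\operatorname{span}\Phi}\frac{\|f\|_\infty^2}{\|f\|^2}.$$
We allow $k=0$, with $d_{\rm eff}=0$.

For orthonormal features $\phi$ we have $d_{\rm eff}=\max_s|\phi(s)|^2\ge k$. For uniform $\nu$ this is the definition of Le Lan et al. (2022). The same quantity appears in upper bounds for least squares (Hsu et al., 2012; Cohen et al., 2013). Related leverage and coherence parameters appear in analyses of linear policy evaluation (Perdomo et al., 2022) and of successor measure estimation (Dubail et al., 2025). We ask whether a representation of small effective dimension must exist whenever learning is possible.

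## 3 CHARACTERIZING SAMPLE COMPLEXITY

Throughout, $C$ denotes universal constants, $0<\varepsilon<H$, and
$$\ell=\log\frac{eH}{\min\{\varepsilon,1\}} .$$

**Theorem 1 (Effective dimension is necessary).** *If some learner is $\varepsilon$-accurate with $n\ge1$ samples, then there is a representation $\Phi$ with*
$$\operatorname{err}(\Phi)\le C\varepsilon\qquad\text{and}\qquad d_{\rm eff}(\Phi)\le C\kappa\,\ell^8\,n .$$

The proof is in Appendix A. Its main step shows that on-policy data do not permit extrapolation to rare states. For any set of states we construct an option (Sutton et al., 1999) that continues on that set. For every bounded reward, the return of this option is again a value function of the original chain with bounded rewards, and it vanishes outside a set of at most twice the $\mu$-measure. If no good representation existed, nested options of this kind would produce value functions with more degrees of freedom on rare sets than the learner has samples there.

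To state the consequence for regression, define
$$D(\varepsilon,\sigma)=\min\Big\{d_{\rm eff}(\Phi)+\frac{\sigma^2}{\varepsilon^2}\operatorname{rank}(\Phi)\;:\;\operatorname{err}(\Phi)\le\varepsilon\Big\}.$$

**Theorem 2 (Sample complexity).** *For every chain and every $\sigma\ge0$,*
$$n^*(\varepsilon,\sigma)\ \ge\ \frac{D(C\varepsilon,\sigma)}{C\kappa\,\ell^8},\qquad n^*(2\varepsilon,\sigma)\ \le\ \big\lceil 11\,D(\varepsilon,\sigma)\log\big(8D(\varepsilon,\sigma)\big)\big\rceil .$$
*The upper bound is attained by ordinary least squares on a fixed representation.*

The upper bound is a constant-confidence form of known bounds (Hsu et al., 2012; Le Lan et al., 2022). The lower bound is the new part. In the worst case over rewards, it says that adapting features to on-policy labels saves at most logarithmic factors in the sample size and a constant factor in the error. When $\sigma=0$, the sample complexity is, in the same sense, the least effective dimension of an accurate representation.

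The closest earlier results compare linear and nonlinear estimators over convex sets.

- When every coordinate is observed with Gaussian noise, projection estimators are nearly minimax over hyperrectangles (Donoho et al., 1990). The theorem of Javanmard and Zhang (2012) on symmetric polytopes applies to $\mathcal V$ and loses a factor $\log S$ in the risk. Neykov (2025) treats type-2 bodies.
- Juditsky and Nemirovski (2016) allow any fixed observation matrix, again with a loss logarithmic in $S$. Their estimator is a general linear map that depends on the design.
- When the learner chooses the sampling distribution, the best $k$-dimensional approximation error is attainable from $O(k)$ noiseless samples, whatever the effective dimension (Cohen and Dolbeault, 2021).

None of these results constrains the effective dimension. The next example shows that no argument using only the convex geometry of $\mathcal V$ could give Theorem 1.

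### 3.1 Illustrative Examples

Suppose a common state leads with small probability to a rare absorbing state. Then the value of the common state carries a faint copy of the rare value, which a learner can amplify. This requires the rare state to be sampled much less often than the policy would visit it.

**Proposition 1 (Off-policy extrapolation).** *Let $K\ge1$ and $H\ge4K$. There are a three-state chain and a distribution $\nu$ with $n^*(2,0)\le5$, such that every $\Phi$ with $\operatorname{err}(\Phi)\le K$ satisfies*
$$d_{\rm eff}(\Phi)\ge\frac{H^2}{32K^2}\ge\frac{\kappa}{16K}.$$

Letting $H$ grow shows that $\kappa$ cannot be replaced by any smaller power of $\kappa$ in Theorem 1.

The logarithm in the upper bound of Theorem 2 is also needed. If $P=I$, $\nu$ is uniform and $\varepsilon<H/\sqrt S$, then $D(\varepsilon,0)\le S$, while the coupon collector problem forces $n^*(\varepsilon,0)$ to be of order $S\log S$.

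## 4 OPTIMAL REPRESENTATIONS

### 4.1 A Representation for Every Transition Structure

The definition of $D$ is a nonconvex problem over subspaces. We relax the projector to an arbitrary matrix $A\in\mathbb R^{S\times S}$. Let $\lambda_A(s)=\sum_{s'}A(s,s')^2/\nu(s')$ and $N=\operatorname{diag}(\nu)$, and consider
$$\begin{aligned}\min_{A,\,w}\quad&\max_s\lambda_A(s)+\frac{\sigma^2}{\varepsilon^2}\sum_s\nu(s)\lambda_A(s)\\ \text{subject to}\quad&\Psi^\top(I-A)^\top N(I-A)\Psi\preceq\operatorname{diag}(w),\qquad\sum_sw_s\le2\varepsilon^2 .\end{aligned}\tag{2}$$
By Schur complements, this is a semidefinite program with $O(S^2)$ variables.

**Theorem 3 (Construction).** *Let $A$ solve (2), and let $\mathcal E$ be the span of the eigenvectors of $(I-A)^*(I-A)$ with eigenvalue at most $1/4$. Any representation $\Phi$ spanning $A\mathcal E$ satisfies*
$$\operatorname{err}(\Phi)\le4\varepsilon,\qquad d_{\rm eff}(\Phi)+\frac{\sigma^2}{\varepsilon^2}\operatorname{rank}(\Phi)\le4D(\varepsilon,\sigma).$$

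Apply this at accuracy $C\varepsilon$ and use Theorem 2. On-policy, least squares on the resulting features has error $O(\varepsilon)$ with $\tilde O(n^*(\varepsilon,\sigma))$ samples, on every chain.

### 4.2 When the Successor Representation Is Optimal

Let $\Phi_k$ consist of the top $k$ left singular vectors of $\Psi$. These features minimize an approximation error averaged over rewards (Le Lan et al., 2023). When all states look alike, they are also statistically optimal.

**Proposition 2 (Transitive chains).** *Let $\nu$ be uniform, and suppose the permutations preserving $P$ act transitively on $\mathcal S$. Let $k$ be the number of singular values of $\Psi$ exceeding $\varepsilon$. Then $\kappa=1$, $\operatorname{err}(\Phi_k)\le\varepsilon$, $d_{\rm eff}(\Phi_k)=k$, and*
$$D(\varepsilon,\sigma)\le\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)k\le2D(\varepsilon/2,\sigma).$$

Thus the torus features analyzed by Le Lan et al. (2022) are nearly optimal among all regression algorithms.

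Symmetry of $P$ alone does not suffice. Take $\gamma>0$, uniform $\nu$, one absorbing state and two equal clusters, with $S\ge H^2$. From a cluster, the chain switches cluster with probability $1/(2H)$, and in either case moves to a uniform state of the resulting cluster. The singular values of $\Psi$ are $H,H,H/(1+\gamma),1,\dots,1$.

For $k\le2$, the reward equal to $\pm1$ on the two clusters shows that $\operatorname{err}(\Phi_k)\ge H/3$. For $k\ge2$, the span contains the indicator of the absorbing state, so $d_{\rm eff}(\Phi_k)=S$. In contrast, the two cluster indicators have effective dimension at most $3$. Their squared error is at most $1+H^2/S\le2$, because $V-r=\gamma PV$ is constant on each cluster.

## 5 CONCLUSION

On-policy, the value functions of a chain can be learned from few samples only if they lie close to a subspace of small effective dimension. For value regression this gives a characterization of sample complexity and a nearly optimal representation for every transition structure.

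The results are worst-case over rewards and over the noise allowed in Section 2.1. Feature learning may still help for a restricted family of rewards. For learners that see only transitions and rewards, Theorem 1 gives a necessary condition, and we do not claim a matching upper bound. The exponent of $\ell$ is probably not optimal. Program (2) requires the transition matrix, and learning its solution from reward-free data remains open.

# Appendices

## A PROOFS FOR SECTION 3

Fix $\mu$ as in (1), and write $\mu(f)=\sum_s\mu(s)f(s)$. The second condition in (1) gives
$$\mu(Lf)\ge0\quad\text{whenever }f\ge0. \tag{3}$$
A matrix $F$ with $S$ rows is viewed as a map from Euclidean space to $L^2(\nu)$. Its rows are $F(s)$ and its operator norm is $\|F\|_{\rm op}$. We put $\langle F,F'\rangle=\sum_s\nu(s)F(s)\cdot F'(s)$ and $\|F\|_{\rm HS}^2=\langle F,F\rangle$. For any orthogonal projector $\Pi$,
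$$\|\Pi F\|_{\rm HS}^2\le\operatorname{rank}(\Pi)\,\|F\|_{\rm op}^2. \tag{4}$$

### A.1 A learner compresses value functions

We use the learner only through the following lemma.

**Lemma 1.** *Under the hypothesis of Theorem 1, there are a number $0<\Lambda\le Cn\ell^2$ and a random map $T:\mathcal V\to\mathbb R^S$ with two properties.*

1. *For all $V\in\mathcal V$, $\mathbb E\|T(V)-V\|^2\le(8\varepsilon)^2$.*
2. *For all $V_0\in\mathcal V$ and $B\subseteq\mathcal S$,*
$$\mathbb E\log\#\{T(V):V\in\mathcal V,\ V=V_0\text{ off }B\}\le\Lambda\,\mu(B).$$

*Proof.* Let $\alpha=\min\{\varepsilon,1\}/2$. Obtain $\tilde V$ by rounding each entry of $V/2$ to the nearest multiple of $\alpha$, with a fixed rule for ties. Then $\|L\tilde V\|_\infty\le1/2+\alpha\le1$, so $\tilde V\in\mathcal V$.

Run the learner on $p=\lceil16\ell\rceil$ independent datasets generated from $\tilde V$. Generate rewards by drawing $\xi_i$ uniformly from $[-1,1]$, and setting $x_i=1$ if $\xi_i\le L\tilde V(s_i)$ and $x_i=-1$ otherwise. The states, the $\xi_i$ and all other randomness are shared across all $V$. Select the first output that is within $2\varepsilon$ of more than half of the outputs, or $0$ if there is none. Let $T(V)$ be twice this vector, clipped to $[-H,H]$.

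By Hoeffding's inequality, more than half of the outputs are within $\varepsilon$ of $\tilde V$, except with probability $e^{-p/8}\le\varepsilon^2/H^2$. On this event the selected output is within $3\varepsilon$ of $\tilde V$, so $\|T(V)-V\|\le7\varepsilon$. The error never exceeds $2H$. This proves the first property.

For the second, let $h\ge0$ solve $h=\mathbf 1_B(1+\gamma Ph)$. Then $Lh=\mathbf 1_B-\mathbf 1_{B^c}\gamma Ph$, so (3) gives $\mu(|Lh|)\le2\mu(B)$.

If $V=V_0$ off $B$, then $f=\tilde V-\tilde V_0$ vanishes off $B$ and $|Lf|\le2$. Hence $|f|\le\mathbf 1_B(2+\gamma P|f|)$, and iterating gives $|f|\le2h$. Off $B$ we have $|Lf|=\gamma|Pf|\le2\gamma Ph$. Therefore $|Lf|\le2|Lh|$ everywhere.

Now fix the randomness and vary $V$. The value label at $s_i$ can change only if $s_i\in B$, and it takes at most $H/\alpha+2$ values. The reward $x_i$ can change only if $|\xi_i-L\tilde V_0(s_i)|\le2|Lh(s_i)|$. Given $s_i$, this has probability at most $2|Lh(s_i)|$. The expected logarithm of the number of possible inputs to the $p$ runs is thus at most
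$$pn\big[\nu(B)\log(H/\alpha+2)+2\nu(|Lh|)\log2\big]\le Cn\ell^2\mu(B).\qquad\square$$

### A.2 Compression implies low rank

Let $g$ be a standard Gaussian vector and $c_0=\sqrt{2/\pi}$. For a matrix $R$ whose rows have norm at most one, define the vector $\mathsf r(R,g)$ with entries $|R(i)|\operatorname{sign}(R(i)\cdot g)$. This is the usual Gaussian rounding (see Nesterov, 1998). It satisfies
$$\|\mathsf r(R,g)\|_\infty\le1,\qquad\mathbb E[\mathsf r(R,g)\,g^\top]=c_0R. \tag{5}$$

**Lemma 2.** *Let $\omega$ be independent of $g$. Suppose $X=X(\omega,g)\in\mathbb R^S$ takes at most $M(\omega)$ values for each $\omega$. Then for every fixed matrix $Z$,*
$$\mathbb E\langle X,Zg\rangle\le\|Z\|_{\rm op}\,(2\,\mathbb E\log M)^{1/2}\,(\mathbb E\|X\|^2)^{1/2}.$$

*Proof.* Let $E$ be an event of probability $p>0$ and $v=\mathbb E[g\mid E]$. Jensen's inequality gives $e^{|v|^2}\le\mathbb E[e^{v\cdot g}\mid E]\le e^{|v|^2/2}/p$, so $|v|^2\le2\log(1/p)$. For fixed $\omega$, average this over the values of $X$, whose entropy is at most $\log M(\omega)$. Thus $\bar g=\mathbb E[g\mid\omega,X]$ satisfies $\mathbb E|\bar g|^2\le2\,\mathbb E\log M$. Apply Cauchy–Schwarz to $\mathbb E\langle X,Zg\rangle=\mathbb E\langle X,Z\bar g\rangle$. $\square$

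The next lemma is related to comparisons of widths and entropy numbers in Banach space theory (Pajor and Tomczak-Jaegermann, 1989). We give a direct proof using the optimality condition of Kiefer and Wolfowitz (1960).

**Lemma 3.** *Let $\mathcal Z=\Gamma[-1,1]^d\subset\mathbb R^S$ be a linear image of a cube, and let $\delta,m>0$. Suppose a random map $T$ satisfies $\mathbb E\|T(z)-z\|^2\le\delta^2$ for all $z\in\mathcal Z$, and $\mathbb E\log\#T(\mathcal Z)\le m$. Then some subspace $U$ has $\dim U\le20m$ and $\|P_U^\perp z\|\le5\delta$ for all $z\in\mathcal Z$.*

*Proof.* Projecting onto the convex set $\mathcal Z$, we may assume $T(\mathcal Z)\subseteq\mathcal Z$. Put $t=\delta^2/m$. Let $\Sigma$ maximize $\log\det(tI+\Sigma)$ over the compact set $\operatorname{conv}\{zz^*:z\in\mathcal Z\}$. Define
$$Q=t^{1/2}(tI+\Sigma)^{-1/2},\qquad W^2=\operatorname{tr}(Q^2\Sigma).$$
The derivative in the direction $zz^*-\Sigma$ is nonpositive, so $\|Qz\|\le W$ for all $z\in\mathcal Z$.

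Write $\Sigma=\sum_jp_jz_jz_j^*$ as a finite convex combination, with $z_j=\Gamma r_j$ and $\|r_j\|_\infty\le1$. Let $R$ have columns $\sqrt{p_j}\,r_j$, and put $F=\Gamma R$. The rows of $R$ have norm at most one and $FF^*=\Sigma$. Also $\|Q\|_{\rm op}\le1$, $\|QF\|_{\rm HS}=W$ and $\|QF\|_{\rm op}^2\le t$.

Take $z=\Gamma\,\mathsf r(R,g)$ with $g$ independent of $T$. By (5), Cauchy–Schwarz and Lemma 2,
$$\begin{aligned}c_0W^2=\mathbb E\langle Qz,QFg\rangle&=\mathbb E\langle Q(z-T(z)),QFg\rangle+\mathbb E\langle QT(z),QFg\rangle\\&\le\delta W+\sqrt{2mt}\,W.\end{aligned}$$
Hence $W^2\le(1+\sqrt2)^2\delta^2/c_0^2\le10\delta^2$.

Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $t$. Each contributes at least $t/2$ to $W^2$, so $\dim U\le20m$. Since $Q^2\succeq\frac12P_U^\perp$, we also have $\|P_U^\perp z\|^2\le2W^2\le20\delta^2$ on $\mathcal Z$. $\square$

### A.3 Localizing value functions

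For $B\subseteq\mathcal S$, let $u$ be the unique fixed point of the contraction
$$u=\max\{0,\ 1+\gamma Pu-2\cdot\mathbf 1_{B^c}\}. \tag{6}$$
This is the optimal stopping value for reward $+1$ on $B$ and $-1$ elsewhere. Put
$$B^+=\{u>0\}\supseteq B,\qquad\chi=\frac{u}{1+\gamma Pu},\qquad G=\big(I-\gamma\operatorname{diag}(\chi)P\big)^{-1}\operatorname{diag}(\chi).$$
Then $0\le\chi\le1$, with $\chi=1$ on $B$ and $\chi=0$ off $B^+$. The vector $Gr$ is the return of the option that continues at $s$ with probability $\chi(s)$.

Equation (6) and the bound on its support below are familiar from the filling scheme (Rost, 1971) and the divisible sandpile (Levine and Peres, 2009). Ouyang et al. (2026) use a similar obstacle problem to obtain dimension-free weak-type bounds. What we need in addition is that one *linear* operator $G$ localizes all value functions at once.

**Lemma 4.**

1. *$\mu(B^+)\le2\mu(B)$, and $\gamma Pu\le1$ off $B^+$.*
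2. *$G$ is entrywise nonnegative and $G\mathbf 1=u$. If $\|r\|_\infty\le1$, then $|LGr-r|\le2\cdot\mathbf 1_{B^c}$.*
3. *$G=\Psi-K\Psi$, where $K$ is entrywise nonnegative, $K\mathbf 1\le\mathbf 1$, and the columns of $K$ indexed by $B$ vanish.*

*Proof.* By (6), $Lu=1$ on $B$ and $Lu=-1$ on $B^+\setminus B$. Off $B^+$ we have $Lu=-\gamma Pu\in[-1,0]$. Now (3) gives $\mu(B^+\setminus B)\le\mu(B)$, proving part 1.

Nonnegativity of $G$ follows from the Neumann series, and $G\mathbf 1=u$ follows from $u=\chi(1+\gamma Pu)$. Let $f=Gr$, so that $f=\chi(r+\gamma Pf)$. If $\|r\|_\infty\le1$, then $|f|\le u$ and
$$|Lf-r|=(1-\chi)|r+\gamma Pf|\le(1-\chi)(1+\gamma Pu)=1+\gamma Pu-u\le2\cdot\mathbf 1_{B^c}.$$

Finally, $V=\Psi r$ satisfies $V-f=(1-\chi)V+\gamma\chi P(V-f)$. So part 3 holds with $K=(I-\gamma\operatorname{diag}(\chi)P)^{-1}\operatorname{diag}(1-\chi)$. Here $K\mathbf 1\le\mathbf 1$ because $1-\chi\le(I-\gamma\operatorname{diag}(\chi)P)\mathbf 1$. $\square$

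These operators can be combined over any number of scales with no growth in the reward bound.

**Lemma 5.** *Let $B_0,B_1,\dots$ be eventually empty, with $B_a\supseteq B_{a+1}^+$. Let $G_a$ be the associated operators and $\Delta_a=G_a-G_{a+1}$. For any rewards with $\|r_a\|_\infty\le1$,*
$$\frac17\sum_{a\ge0}\Delta_ar_a\in\mathcal V.$$
*Moreover, $\sum_{a'\ge a}\Delta_{a'}r_{a'}$ vanishes off $B_a^+$.*

*Proof.* Since $\chi_a=1$ wherever $\chi_{a+1}>0$, we have $\chi_a\ge\chi_{a+1}$. The Neumann series shows that $\Delta_a$ is entrywise nonnegative, so $|\Delta_ar_a|\le u_a-u_{a+1}$. The empty set has $u=0$ and $G=0$, so summing gives
$$\Big|\sum_{a'\ge a}\Delta_{a'}r_{a'}\Big|\le u_a. \tag{7}$$
This proves the second claim.

Fix $s$, and let $m$ be the least index with $s\notin B_m$. By Lemma 4, part 2, $|L\Delta_ar_a(s)|$ is zero for $a\le m-2$, at most $2$ for $a=m-1$, and at most $4$ for $a=m$. The remainder $f=\sum_{a>m}\Delta_ar_a$ satisfies $|f|\le u_{m+1}$ by (7). As $s\notin B_{m+1}^+$, we get $|Lf(s)|\le\gamma Pu_{m+1}(s)\le1$. The total is at most $7$. $\square$

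### A.4 The main estimate

**Lemma 6.** *Under the hypothesis of Theorem 1, there is $\rho$ with $\rho^2\le C\kappa\ell^8n$ such that the following holds. For every finitely supported distribution of $V\in\mathcal V$, some linear map $A$ satisfies*
$$\|Af\|_\infty\le\rho\|f\|\ \text{ for all }f,\qquad\mathbb E\|V-AV\|^2\le C\varepsilon^2 .$$

*Proof.* Take $T$ and $\Lambda$ from Lemma 1. Set $D_0=\kappa\Lambda$ and $\rho_0^2=C_1\ell^5D_0$. The universal constant $C_1\ge1$ is fixed in Step 4, and until then $C$ does not depend on it.

**Step 1: reduction to clipping.** Let the distribution give mass $p_j$ to $V_j$, and let $F$ have columns $\sqrt{p_j}\,V_j$. Then $F=\Psi R$ with $|R(s)|\le1$ and $|F(s)|\le H$. For every linear map $M$ we have $\mathbb E\|MV\|^2=\|MF\|_{\rm HS}^2$. Multiplying $F$ and $R$ on the right by an orthogonal matrix preserves these facts. We may therefore assume that the columns $f_j$ of $F$ are orthogonal. Put $t_j=\|f_j\|^2$.

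Call column $j$ *small* if $t_j\le\varepsilon^2/D_0$ and *large* if $t_j>H^2/D_0$. Split the other columns into $J\le3\ell$ blocks, where block $b$ has $t_j\in(\tau_b/2,\tau_b]$. Let $F_b=\Psi R_b$ be the corresponding submatrix, so that $\|F_b\|_{\rm op}^2\le\tau_b$.

We will choose thresholds $\theta_b\in[\rho_0\sqrt{\tau_b},\,2\rho_0\sqrt{\tau_b}]$. Given them, define
$$E_b=\{s:|F_b(s)|>\theta_b\},\qquad Z_b(s)=\mathbf 1_{E_b}(s)\Big(1-\frac{\theta_b}{|F_b(s)|}\Big)F_b(s),\qquad\zeta_b=\|Z_b\|_{\rm HS}.$$
The rows of $Z_b$ are those of $F_b$ multiplied by numbers in $[0,1]$, so $\|Z_b\|_{\rm op}^2\le\tau_b$.

Let $Y$ equal $F$ on the large columns, $F_b-Z_b$ on block $b$, and zero on the small columns. Denote its columns by $Y_j$, and define
$$Af=\sum_{j\text{ not small}}\frac{\langle f_j,f\rangle}{t_j}\,Y_j .$$
Then $AF=Y$. Cauchy–Schwarz and Bessel's inequality give
$$\frac{|Af(s)|^2}{\|f\|^2}\le\sum_{j\text{ not small}}\frac{Y_j(s)^2}{t_j}\le D_0+\sum_b\frac{2\theta_b^2}{\tau_b}\le D_0+24\ell\rho_0^2=:\rho^2 .$$
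Once $C_1$ is fixed, this is at most $C\kappa\ell^8n$.

Lemma 1 with $B=\mathcal S$ and Lemma 3 give a subspace $U$ with $\dim U\le20D_0$ and $\|P_U^\perp F\|_{\rm HS}\le40\varepsilon$. By (4), the small columns have total squared norm at most $(40\varepsilon)^2+20\varepsilon^2$. It remains to choose the thresholds so that $\sum_b\zeta_b^2\le C\varepsilon^2$.

**Step 2: the thresholds.** Let $q=\lceil5\ell\rceil$. For block $b$, consider the levels $\theta^{(i)}=\rho_0\sqrt{\tau_b}\,(1+i/q)$ for $0\le i\le q$, and let $\nu_i=\nu(|F_b|>\theta^{(i)})$.

If $\nu_{i+1}\le\nu_i/2$ for all $i<q$, take $\theta_b=\theta^{(q)}$. Such blocks contribute at most $JH^22^{-q}\le\varepsilon^2$ to $\sum_b\zeta_b^2$.

Otherwise call the block *active*, and take $\theta_b=\theta^{(i)}$ for some $i<q$ with $\nu_{i+1}>\nu_i/2$. Then $|Z_b(s)|\ge\rho_0\sqrt{\tau_b}/q$ on at least half of the mass of $E_b$, so
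$$0<\theta_b^2\,\nu(E_b)\le8q^2\zeta_b^2\le C\ell^2\zeta_b^2. \tag{8}$$
From now on $b$ ranges over active blocks, and $\zeta^2=\sum_b\zeta_b^2$. If there are none, we are done.

**Step 3: nested sets.** Define $a(b)\ge0$ by $4^{-a(b)-1}<\nu(E_b)\le4^{-a(b)}$. Let $B_a=\emptyset$ for $a>\max_ba(b)$, and define downwards
$$B_a=B_{a+1}^+\cup\bigcup_{b:\,a(b)=a}E_b .$$
Lemma 4 and (1) give $\mu(B_a)\le2\mu(B_{a+1})+\kappa J4^{-a}$. By induction, $\mu(B_a)\le2\kappa J4^{-a}$. Hence $\mu(B_{a(b)}^+)\le16\kappa J\,\nu(E_b)$, and (8) gives
$$\tau_b\,\Lambda\,\mu(B_{a(b)}^+)\le16J\,\frac{D_0}{\rho_0^2}\,\theta_b^2\,\nu(E_b)\le\frac{C\zeta_b^2}{C_1\ell^2}. \tag{9}$$

For $a\le\max_ba(b)$, let
$$\mathcal Z_a=\Big\{\tfrac17\sum_{a'\ge a}\Delta_{a'}r_{a'}:\ \|r_{a'}\|_\infty\le1\Big\}.$$
This is a linear image of a cube. By Lemma 5 it lies in $\mathcal V$, and its elements vanish off $B_a^+$. Lemma 1 with $V_0=0$ and Lemma 3 give a subspace $U_a$ with
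$$\dim U_a\le20\Lambda\,\mu(B_a^+),\qquad\|P_{U_a}^\perp z\|\le40\varepsilon\quad\text{for all }z\in\mathcal Z_a. \tag{10}$$

**Step 4: test matrices.** Fix $b$ and write $a=a(b)$. Lemma 4, part 3, gives $G_aR_b=F_b-K_aF_b$. Since $|F_b|\le\theta_b$ off $B_a$, every row of $K_aF_b$ has norm at most $\theta_b$. For $s\in E_b$, it follows that
$$(G_aR_b)(s)\cdot Z_b(s)\ge(|F_b(s)|-\theta_b)|Z_b(s)|=|Z_b(s)|^2,\qquad|(G_aR_b)(s)|\le|Z_b(s)|+2\theta_b .$$

Let $\Pi_b$ be the orthogonal projector onto $\{\mathbf 1_{E_b}f:f\in U_a\}$, and put $Z_b'=(I-\Pi_b)Z_b$. The columns of $Z_b'$ are supported on $E_b$, and hence are orthogonal to $U_a$. Also $\|Z_b'\|_{\rm HS}\le\zeta_b$ and $\|Z_b'\|_{\rm op}^2\le\tau_b$.

By (4), (9) and (10), $\|\Pi_bZ_b\|_{\rm HS}\le C\zeta_b/(\ell\sqrt{C_1})$. The columns of $\Pi_bZ_b$ are supported on $E_b$, so (8) gives
$$\langle G_aR_b,Z_b'\rangle\ge\zeta_b^2-\big(\zeta_b+2\theta_b\sqrt{\nu(E_b)}\big)\|\Pi_bZ_b\|_{\rm HS}\ge\Big(1-\frac{C}{\sqrt{C_1}}\Big)\zeta_b^2\ge\frac{\zeta_b^2}{2}. \tag{11}$$
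We fix $C_1$ so that the last inequality holds.

**Step 5: a random value function.** For each active block take a standard Gaussian vector $g_b$, independent of the others and of $T$. Let $R_{\le a}$ and $g_{\le a}$ concatenate the $R_b$ and $g_b$ with $a(b)\le a$. The rows of $R_{\le a}$ have norm at most one. Put $r_a=\mathsf r(R_{\le a},g_{\le a})$, or $r_a=0$ if there are no such blocks. Define
$$\bar V=\frac17\sum_a\Delta_ar_a\in\mathcal V,\qquad X=\sum_bZ_b'g_b .$$
By (5), $\mathbb E[r_ag_b^\top]$ equals $c_0R_b$ if $a\ge a(b)$, and by independence it is zero otherwise. Telescoping gives $\mathbb E[\bar Vg_b^\top]=\frac{c_0}{7}G_{a(b)}R_b$. So (11) yields
$$\mathbb E\langle\bar V,X\rangle\ge\frac{c_0}{14}\,\zeta^2. \tag{12}$$
Since $\mathbb E\|X\|^2\le\zeta^2$, Lemma 1 gives
$$\mathbb E\langle\bar V-T(\bar V),X\rangle\le8\varepsilon\zeta. \tag{13}$$

**Step 6: the learner's output has little correlation with $X$.** Fix $b$ and $a=a(b)$. Let $V_0=\frac17\sum_{a'<a}\Delta_{a'}r_{a'}$. Then $V_0\in\mathcal V$ does not depend on $g_b$, and $\bar V-V_0\in\mathcal Z_a$. Put
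$$X_b=P_{U_a}^\perp\big(T(\bar V)-V_0\big).$$
The columns of $Z_b'$ are orthogonal to $U_a$, and $g_b$ is centered and independent of $V_0$. Hence
$$\mathbb E\langle T(\bar V),Z_b'g_b\rangle=\mathbb E\langle X_b,Z_b'g_b\rangle .$$
By Lemma 1 and (10), $(\mathbb E\|X_b\|^2)^{1/2}\le8\varepsilon+40\varepsilon$.

Let $\omega$ consist of $T$ and all the Gaussian vectors other than $g_b$. Given $\omega$, the function $\bar V$ agrees off $B_a^+$ with the fixed function $V_0$. As $V_0$ is independent of $T$, Lemma 1 shows that the number $M(\omega)$ of values of $X_b$ satisfies $\mathbb E\log M\le\Lambda\mu(B_a^+)$. Lemma 2 and (9) now give
$$\mathbb E\langle T(\bar V),Z_b'g_b\rangle\le48\varepsilon\sqrt{2\tau_b\Lambda\mu(B_a^+)}\le C\varepsilon\zeta_b/\ell .$$
Summing over at most $3\ell$ blocks, $\mathbb E\langle T(\bar V),X\rangle\le C\varepsilon\zeta$. With (12) and (13), this gives $\zeta^2\le C\varepsilon\zeta$, so $\zeta\le C\varepsilon$. $\square$

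### A.5 Proofs of Theorems 1 and 2

**Lemma 7.** *Let $A$ satisfy $\|Af\|_\infty\le\rho\|f\|$ for all $f$. Let $U$ be a subspace such that $\|V-AV\|^2+\|P_U^\perp V\|^2\le\delta^2$ on $\mathcal V$. Let $\mathcal E$ be spanned by the eigenvectors of $Q=(I-A)^*(I-A)+P_U^\perp$ with eigenvalue at most $1/4$. Then any $\Phi$ spanning $A\mathcal E$ satisfies*
$$\operatorname{err}(\Phi)\le\sqrt5\,\delta,\qquad d_{\rm eff}(\Phi)\le4\rho^2,\qquad\operatorname{rank}(\Phi)\le\min\{\dim U,\ 4\operatorname{tr}(A^*A)\}.$$

*Proof.* For $f\in\mathcal E$ we have $\|f-Af\|\le\|f\|/2$, so $\|Af\|\ge\|f\|/2$. This gives $\|Af\|_\infty\le2\rho\|Af\|$ and $\dim\mathcal E\le4\operatorname{tr}(A^*A)$. Since $\mathcal E\cap U^\perp=\{0\}$, we also have $\dim\mathcal E\le\dim U$.

Write $V\in\mathcal V$ as $f+f'$ with $f\in\mathcal E$ and $f'\perp\mathcal E$. Then
$$\|V-Af\|\le\|f-Af\|+\|f'\|\le\langle f,Qf\rangle^{1/2}+2\langle f',Qf'\rangle^{1/2}\le\sqrt5\,\langle V,QV\rangle^{1/2}.\qquad\square$$

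**Proof of Theorem 1.** The maps $A$ with $\|Af\|_\infty\le\rho\|f\|$ for all $f$ form a compact convex set. So do the operators $\Sigma\in\operatorname{conv}\{VV^*:V\in\mathcal V\}$. The function $\operatorname{tr}\big((I-A)\Sigma(I-A)^*\big)$ is continuous, convex in $A$ and linear in $\Sigma$. By Lemma 6 and the minimax theorem, a single such $A$ satisfies $\|V-AV\|\le C\varepsilon$ for all $V\in\mathcal V$. Apply Lemma 7 with $U=\mathbb R^S$. $\square$

**Proof of Theorem 2, lower bound.** Let $n=n^*(\varepsilon,\sigma)$. The estimator must succeed with zero noise, so the preceding proof supplies the map $A$. This settles the case $\sigma=0$. If $\varepsilon>H/2$, the empty representation has error $H<2\varepsilon$ and the bound is trivial. So assume $\sigma>0$ and $\varepsilon\le H/2$.

We bound the rank by the local entropy method (Yang and Barron, 1999). Put $m=n\varepsilon^2/\sigma^2$. Under Gaussian noise, the data laws for $V$ and $V'$ have Kullback–Leibler divergence $n\|V-V'\|^2/(2\sigma^2)$. The estimator distinguishes the constant functions $\pm2\varepsilon\in\mathcal V$ with success probability $3/4$. Pinsker's inequality therefore gives $m\ge1/16$.

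Consider $M$ elements of $\mathcal V$ with pairwise distances in $[3\varepsilon,12\varepsilon]$. Fano's inequality gives $\frac34\log M\le72m+\log2$, so $\log M\le Cm$. For $\delta\ge3\varepsilon$, multiplication by $3\varepsilon/\delta$ maps $\mathcal V$ into itself, so the same bound holds for distances in $[\delta,4\delta]$. Thus the part of $\mathcal V$ in any ball of radius $2\delta$ is covered by $e^{Cm}$ balls of radius $\delta$.

Since $\mathcal V$ lies in a ball of radius $H$, iterating gives a $3\varepsilon$-net with at most $e^{Cm\ell}$ points. Apply Lemma 3 with $T$ the nearest-point map to this net. We obtain $U$ with $\dim U\le Cm\ell$ and $\|P_U^\perp V\|\le15\varepsilon$ on $\mathcal V$. Lemma 7 applied to $A$ and $U$ gives $\Phi$ with
$$\operatorname{err}(\Phi)\le C\varepsilon,\qquad d_{\rm eff}(\Phi)\le C\kappa\ell^8n,\qquad\frac{\sigma^2}{\varepsilon^2}\operatorname{rank}(\Phi)\le C\ell n.\qquad\square$$

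**Proof of Theorem 2, upper bound.** Let $\Phi$ attain $D(\varepsilon,\sigma)$, with orthonormal features $\phi$, rank $k$ and effective dimension $d$. As $\varepsilon<H$, we have $1\le k\le d$.

The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives the following. A sum of independent positive semidefinite $k\times k$ matrices of norm at most $d$, whose mean is $nI$, has least eigenvalue below $n/2$ with probability at most $ke^{-n/(8d)}$. So if $n\ge8d\log(8k)$, then $\hat\Sigma=\frac1n\sum_i\phi(s_i)\phi(s_i)^\top\succeq I/2$ with probability at least $7/8$.

The least-squares weights differ from those of $P_\Phi V$ by $\hat\Sigma^{-1}v$, where
$$v=\frac1n\sum_i\phi(s_i)\big((P_\Phi^\perp V)(s_i)+\eta_i\big).$$
The summands are independent and centered, so $\mathbb E|v|^2\le(d\varepsilon^2+k\sigma^2)/n$. By Markov's inequality and a union bound, with probability at least $3/4$,
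$$\|\hat V-V\|^2\le\varepsilon^2+32\,\frac{d\varepsilon^2+k\sigma^2}{n}.$$
This is at most $4\varepsilon^2$ when $n\ge11D(\varepsilon,\sigma)$. The stated sample size meets both conditions on $n$. $\square$

### A.6 Proof of Proposition 1

Let $p=2K/H\le1/2$. States $2$ and $3$ are absorbing. State $1$ moves to state $3$ with probability $p$ and to state $2$ otherwise. Put $\nu(3)=p^2$ and $\nu(1)=\nu(2)=(1-p^2)/2$.

Five samples include both states $1$ and $2$ with probability at least $1-2(5/8)^5>3/4$. In that case, output their observed values and
$$\hat V(3)=\frac{V(1)/\gamma-(1-p)V(2)}{p}.$$
The Bellman equation at state $1$ gives $|\hat V(3)-V(3)|\le1/(\gamma p)$. Hence $\|\hat V-V\|\le1/\gamma\le2$.

Now take the reward $(0,0,1)$. Its value function is $V=(\gamma pH,0,H)$, and $\|V\|^2\le2p^2H^2$. If $\operatorname{err}(\Phi)\le K=pH/2$, then $f=P_\Phi V$ has $f(3)\ge H/2$ and $\|f\|\le\|V\|$. Therefore $d_{\rm eff}(\Phi)\ge1/(8p^2)=H^2/(32K^2)$.

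Finally, $\mu=\nu\Psi$ satisfies $\mu=\nu+\gamma\mu P$. It has $\mu(1)=\nu(1)$, $\mu(2)\le2H\nu(2)$ and $\mu(3)\le Hp$. So $\kappa\le H/p=H^2/(2K)$. $\square$

## B PROOFS FOR SECTION 4

**Proof of Theorem 3.** We have $|Af(s)|^2\le\lambda_A(s)\|f\|^2$ and $\operatorname{tr}(A^*A)=\sum_s\nu(s)\lambda_A(s)$. For a projector $A=P_{\Phi'}$, the objective of (2) equals $d_{\rm eff}(\Phi')+\sigma^2\operatorname{rank}(\Phi')/\varepsilon^2$.

The theorem of Nesterov (1998), in its dual form, states that every positive semidefinite matrix $Q$ satisfies
$$\min\Big\{\sum_sw_s:Q\preceq\operatorname{diag}(w)\Big\}\le\frac\pi2\max_{\|r\|_\infty\le1}r^\top Qr .$$
Thus $P_{\Phi'}$ is feasible whenever $\operatorname{err}(\Phi')\le\varepsilon$, and the value of (2) is at most $D(\varepsilon,\sigma)$. Conversely, every feasible $A$ has $\|V-AV\|^2\le2\varepsilon^2$ on $\mathcal V$. Apply Lemma 7 with $U=\mathbb R^S$, $\delta^2=2\varepsilon^2$ and $\rho^2=\max_s\lambda_A(s)$. $\square$

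**Proof of Proposition 2.** By transitivity, the column sums of $P$ are equal. So $\nu$ is stationary and $\kappa=1$. The projectors onto the left and right singular spaces with singular values above $\varepsilon$ commute with the permutations preserving $P$. Their diagonals are therefore constant, which gives $d_{\rm eff}(\Phi_k)=k$. Also $\|P_{\Phi_k}^\perp\Psi r\|\le\varepsilon\|r\|\le\varepsilon$. This proves the first inequality.

Let the columns of $R$ be the top $k$ right singular vectors, orthonormal in $L^2(\nu)$, divided by $\sqrt k$. The constant diagonal gives $|R(s)|=1$ for all $s$. The columns of $\Psi R$ are orthogonal, with squared norms exceeding $\varepsilon^2/k$. For any $\Phi$, Bessel's inequality in the Gaussian space and (5) give
$$\operatorname{err}(\Phi)^2\ge\mathbb E\|P_\Phi^\perp\Psi\,\mathsf r(R,g)\|^2\ge\frac2\pi\|P_\Phi^\perp\Psi R\|_{\rm HS}^2\ge\frac{2\varepsilon^2}{\pi}\Big(1-\frac{\operatorname{rank}(\Phi)}k\Big).$$
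If $\operatorname{err}(\Phi)\le\varepsilon/2$, it follows that $d_{\rm eff}(\Phi)\ge\operatorname{rank}(\Phi)\ge(1-\pi/8)k\ge k/2$. This proves the second inequality. $\square$
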